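# A Short Proof of Coresets for Gaussian Mixture Models of Any Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset replaces a data set by a few weighted points on which every model of a given family has almost the same cost. Feldman, Kfir and Xuan Wu showed that, for fixed $k$ and $d$, a stream of points from $\{-M,\dots,M\}^d$ has a polylogarithmic coreset for mixtures of $k$ Gaussians of arbitrary shapes. Their proof reduces the problem to projective clustering and then invokes a theorem of Edwards and Varadarajan.

We give a short, self-contained proof. The cost of a mixture is exactly an average of minima of $k$ non-negative quadratic functions, and such minima are handled by one induction whose step is a rank-one update. No coreset theorem or VC-dimension theorem is assumed. The proof also covers the boundary case $\xi=0$ that the original leaves open, and its off-line coreset size does not depend on the number of points or on their weights.

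# 1 Introduction

Section 1.1 recalls the theorem and Section 1.2 discusses earlier work. The remaining sections describe the new proof.

## 1.1 Background

**Gaussian mixture models.** The fit of a mixture of $k$ Gaussians ($k$-GMM) to a data set is measured by its negative log-likelihood $L$. Since $L$ can change sign, a multiplicative approximation needs some normalization. One option is to bound the eigenvalues of the covariance matrices from below. The other is to subtract a term that does not depend on the data point, which leaves a cost $\phi_\xi$ that is at least $\xi$ per point.

**The theorem.** Fix $\xi>0$. The main result of [FKW19, Lemma 9.2 and Theorem 9.3] is a weighted subset of the first $n$ points of a stream from $\{-M,\dots,M\}^d$. With probability at least $1-\delta$, it approximates the following up to a factor $1\pm\varepsilon$:

- $\phi_\xi$, for every $k$-GMM;
- $L$, for every $k$-GMM whose eigenvalues are at least $e^\xi/(2\pi)$.

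For some $g=g(d,k)$, its size is $\varepsilon^{-2}\log^2 n\,\log(1/\delta)\log^g M$. It is maintained with
$$b=\varepsilon^{-2}\log(1/\varepsilon)\log^2(1/\delta)\log^{O(1)}n\,\log^{2g}M$$
points in memory and update time $O(b^2)\log^gM$.

## 1.2 Related Work

**Coresets for mixtures.** Feldman, Faulkner and Krause [FFK11] and Lucic et al. [LFKF18] treat Gaussians whose eigenvalues are bounded on both sides. For arbitrary shapes we know of no proof other than that of [FKW19].

**Projective clustering.** Edwards and Varadarajan [EV05] construct polylogarithmic coresets for covering grid points by $k$ slabs. Tukan et al. [TWZBF22] give a constant-factor version, whose base case uses Löwner ellipsoids and Carathéodory's theorem. Both nest a recursion on the dimension inside a recursion on $k$.

We take from [EV05] the idea of grouping grid points by the scale of their distance to a subspace. Branching over the cluster that serves a point goes back to [BHI02]. Moving a subspace so that it passes through a nearby point appears in [SV07].

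**Sampling and streaming.** Sampling by sensitivity is due to Langberg and Schulman [LS10]; see also [FL11]. Bounding sensitivities by repeatedly removing $\ell_\infty$-coresets is due to Varadarajan and Xiao [VX12]. Merge-and-reduce is from [BS80, HM04]. We prove the versions that we need.

**The Gumbel identity.** It is classical that a log-sum-exp is the expectation of a randomly perturbed maximum; see, e.g., [HJ12]. We have not seen it used for coresets.

### 1.2.1 Comparison to the proof in [FKW19]

| Step | In [FKW19] | Here |
|---|---|---|
| Removing the logarithm | Embedding in $\mathbb R^{2d+1}$, then induction on $k$ with cases on the mixture weights | One exact identity |
| $\ell_\infty$-coreset | Quoted from [EV05] | Proved by one induction |
| Weighted input | Rounding weights and simulating copies of points | Choosing a heaviest point |
| Sampling | A quoted sensitivity theorem and a quoted VC bound for programs with exponentials | A union bound |
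| Streaming | Halving functions and the Lambert $W$ function | A binary counter |

## 1.3 Our Contribution

The contribution is a simpler proof, with a simpler construction, of the following results.

(i) The off-line and streaming guarantees of [FKW19], with $g=kd+4$ up to constant factors. See Lemma 8.1 and Theorem 8.2.

(ii) The same guarantees for all $\xi\ge0$ at once. The case $\xi=0$ is listed as a remaining gap in [FKW19].

(iii) The black-box reduction to projective clustering [FKW19, Theorem 6.3], with factor $16/9$ in place of $O(k/\xi^2)$. See Corollary 8.3, which is not needed for (i) or (ii).

## 1.4 Novel Technique: Averaging Hard Costs

The inequalities that define a coreset are linear in the cost function, so they survive averaging. We write each GMM cost as an average of *hard costs* $\min_i\|A_i\hat x\|^2$, where $\hat x=(x,1)$. Logarithms, exponentials, mixture weights and $\xi$ then disappear from the problem. Moreover, the matrices $A_i$ are unrestricted, so an induction may modify them freely.

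## 1.5 Road Map

Section 3 passes from GMMs to hard costs. Section 4 reduces their approximation to a sensitivity bound, and Section 5 reduces that bound to an $\ell_\infty$-coreset, which Section 6 constructs. Section 7 handles streams, and Section 8 collects the bounds.

# 2 Problem Statement

**Notation.** Let $d,k\ge1$ and $M\ge2$ be integers, $[k]=\{1,\dots,k\}$, and $G=\{-M,\dots,M\}^d$. The notation $O(\cdot)$ hides factors that depend only on $d$ and $k$. In size and time bounds, $\log x$ means $\max\{2,\log_2x\}$. Time counts operations on real numbers and random draws.

**Weighted sets.** A weighted set $P'=(P,w)$ is a non-empty set $P\subseteq G$ with positive weights. Repeated points are merged by adding their weights, so
$$\log|P|=O(\log M).\tag{1}$$
For a function $f$ we write $f(P')=\sum_{p\in P}w(p)f(p)$.

**Likelihood of Gaussians.** A $k$-GMM $\theta$ consists of a probability vector $(\omega_i)_{i\in[k]}$, means $\mu_i\in\mathbb R^d$, and positive definite matrices $\Sigma_i$. We may assume that all $\omega_i>0$, by dropping components of weight zero and splitting another into copies. Put
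$$q_i(x)=\tfrac12(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i),\qquad \alpha_i=\frac{\omega_i}{\sqrt{\det(2\pi\Sigma_i)}}.$$
The two costs of [FKW19] are
$$L(x,\theta)=-\ln\sum_i\alpha_ie^{-q_i(x)},\qquad \phi_\xi(x,\theta)=-\ln\sum_i\frac{\alpha_i}{\sum_j\alpha_j}\,e^{-q_i(x)-\xi}.$$

A *GMM cost* is either $\phi_\xi(\cdot,\theta)$ for any $\xi\ge0$ and any $\theta$, or $L(\cdot,\theta)$ for a $\theta$ whose eigenvalues are all at least $1/(2\pi)$. In the second case $\alpha_i\le\omega_i$. Hence every GMM cost has the form
$$F(x)=-\ln\sum_i a_ie^{-q_i(x)},\qquad a_i>0,\quad a:=\sum_ia_i\le1.\tag{2}$$

**Definition 2.1 ($\varepsilon$-coreset).** A weighted set $C'=(C,u)$ is an *$\varepsilon$-coreset* of $P'=(P,w)$ if $C\subseteq P$, the two sets have the same total weight, and $F(P')\in(1\pm\varepsilon)F(C')$ for every GMM cost $F$.

This is the two-sided guarantee of [FKW19, Definition 4.2], which their main theorem uses. Here it is required for all $\xi\ge0$ together.

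# 3 From $k$-GMM to Hard Costs

For $x\in\mathbb R^d$ let $\hat x=(x,1)\in\mathbb R^{d+1}$.

**Definition 3.1 (hard cost, summary).** A *hard cost* is a function
$$f(x)=\min_{i\in[k]}\|A_i\hat x\|^2,$$
where $A_1,\dots,A_k$ are arbitrary $(d+1)\times(d+1)$ matrices. A weighted set $C'=(C,u)$ is an *$\varepsilon$-summary* of $P'=(P,w)$ if $C\subseteq P$, the two sets have the same total weight, and every hard cost satisfies
$$e^{-\varepsilon}f(P')\le f(C')\le e^{\varepsilon}f(P').$$

The constant $1$ is a hard cost, and so is every positive multiple of a hard cost.

**Lemma 3.2.** For every GMM cost $F$ there are random variables $\beta_1,\dots,\beta_k\ge0$ such that
$$F(x)=\mathbb E\min_i\big(q_i(x)+\beta_i\big)\quad\text{for all }x\in\mathbb R^d.\tag{3}$$
Consequently, for $\varepsilon\in(0,1)$, every $(\varepsilon/2)$-summary is an $\varepsilon$-coreset.

*Proof.* Write $F$ as in (2). Let $T_1,\dots,T_k$ be independent exponential variables of rate $1$. Put $b_i=\ln(T_i/a_i)$ and $\kappa=\mathbb E\ln T_1$, which is finite. For $z\in\mathbb R^k$, the variable $\min_iT_i/(a_ie^{-z_i})$ is exponential of rate $\sum_ia_ie^{-z_i}$. Its expected logarithm is therefore
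$$\mathbb E\min_i(z_i+b_i)=\kappa-\ln\sum_ia_ie^{-z_i}.$$
Let $\beta_i=b_i-\min_jb_j-\ln a\ge0$. Applying the identity with $z_i=q_i(x)$ and with $z=0$ gives
$$\mathbb E\min_i\big(q_i(x)+\beta_i\big)=(\kappa+F(x))-(\kappa-\ln a)-\ln a=F(x).$$

The number $q_i(x)+\beta_i$ is the squared norm of the vector $\big((2\Sigma_i)^{-1/2}(x-\mu_i),\sqrt{\beta_i}\big)$, which is linear in $\hat x$. So each outcome of the minimum in (3) is a hard cost. Take expectations in Definition 3.1 and use $e^{\pm\varepsilon/2}\in[1-\varepsilon,1+\varepsilon]$. ∎

# 4 From Coresets to Sensitivity

**Definition 4.1 (sensitivity).** A function $s:P\to(0,\infty)$ is a *sensitivity bound* for $P'=(P,w)$ if $w(p)f(p)\le s(p)f(P')$ for every $p\in P$ and every hard cost $f$. Its *total* is $t=\sum_ps(p)$.

Taking $f=1$ shows that $t\ge1$. We use two textbook facts.

- **Bernstein's inequality.** Consider $m$ independent copies of a variable in $[0,t]$ whose mean is at most $1$. For $\eta\in(0,1]$, their average differs from the mean by more than $\eta$ with probability at most $2e^{-m\eta^2/(3t)}$.
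- **Cells of an arrangement.** Given at most $R$ closed half-spaces in $\mathbb R^D$, the points of $\mathbb R^D$ have at most $(R+1)^D$ different patterns of membership in them.

**Lemma 4.2.** Let $N=|P|$ and $\varepsilon,\delta\in(0,1)$. Given a sensitivity bound of total $t$, one can compute in $O(N^2)$ time a weighted set of $O\big(t\varepsilon^{-2}\log(Nt/\delta)\big)$ points that is an $\varepsilon$-summary of $P'$ with probability at least $1-\delta$.

*Proof.* Put
$$\eta=\frac\varepsilon6,\qquad D=k(d+1)^2,\qquad R=\frac{kNt}{\eta},\qquad m=\Big\lceil\frac{3t}{\eta^2}\ln\frac{2(R+1)^D}{\delta}\Big\rceil.$$
If $m\ge N$, return $P'$. Otherwise draw $m$ points independently from the distribution $\rho(p)=s(p)/t$, and give each draw $p$ the weight $w(p)/(m\rho(p))$. Call the result $C_0'$, and return it rescaled to the total weight of $P'$.

**Size and time.** The size is at most $\min\{N,m\}$. If $N\le1/\eta$, then $N$ satisfies the stated bound. Otherwise $R\le kN^2t$, and $m$ satisfies it. There are fewer than $N$ draws, each taking $O(N)$ time.

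**Correctness.** A hard cost with $f(P')=0$ vanishes on $P$, so by scaling it suffices to consider those with $f(P')=1$. The function $X_f(p)=w(p)f(p)/\rho(p)$ then takes values in $[0,t]$. Its mean under $\rho$ is $1$, and its sample average is $f(C'_0)$.

Let $Y_f$ be $X_f$ rounded down to a multiple of $\eta$. It is determined by which of the inequalities
$$\hat p^{\,T}(A_i^TA_i)\,\hat p\ \ge\ j\eta\,\rho(p)/w(p)\qquad(p\in P,\ i\in[k],\ j=1,\dots,\lfloor t/\eta\rfloor)$$
hold. These are at most $R$ linear inequalities in the $D$ entries of the matrices $A_i^TA_i$. Hence there are at most $(R+1)^D$ different functions $Y_f$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $Y_f$ has sample average within $\eta$ of its mean. Since $0\le X_f-Y_f<\eta$, it follows that $f(C'_0)\in(1\pm2\eta)f(P')$ for every hard cost $f$.

The case $f=1$ bounds the rescaling factor. The output therefore distorts every hard cost by a factor of at most $\frac{1+2\eta}{1-2\eta}\le1+6\eta\le e^\varepsilon$ in either direction. ∎

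# 5 From Sensitivity to $\ell_\infty$-Coreset

We put the weights inside the maximum. The argument of [VX12] then applies to weighted input without change.

**Definition 5.1 ($\ell_\infty$-coreset).** A non-empty set $S\subseteq P$ is an *$\ell_\infty$-coreset* of $(P,w)$ with factor $\Lambda$ if every hard cost $f$ satisfies
$$\max_{p\in P}w(p)f(p)\le\Lambda\max_{c\in S}w(c)f(c).$$

**Lemma 5.2.** Let $S_1,S_2,\dots$ partition $P$. Suppose that each $S_j$ has at most $K$ points and is an $\ell_\infty$-coreset of $(S_j\cup S_{j+1}\cup\cdots,\,w)$ with factor $\Lambda$. Then setting $s(p)=\Lambda/j$ for $p\in S_j$ gives a sensitivity bound of total at most $\Lambda K(1+\ln|P|)$.

*Proof.* Let $p\in S_j$ and let $f$ be a hard cost. Each of the disjoint sets $S_1,\dots,S_j$ contains a point $c$ with $w(p)f(p)\le\Lambda w(c)f(c)$. Summing gives $j\,w(p)f(p)\le\Lambda f(P')$. The total is at most $\sum_{j\le|P|}\Lambda K/j$. ∎

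# 6 From $\ell_\infty$-Coreset to Rank-One Updates

This section contains all of the geometry. Here we identify each point $x$ with $\hat x\in\mathbb Z^{d+1}$, and we put $\lfloor\log_20\rfloor=-\infty$.

> **Algorithm 1:** $\mathrm{Cover}(P;V_1,\dots,V_k)$
>
> **Input:** A weighted set $(P,w)$ and linear subspaces $V_1,\dots,V_k$ of $\mathbb R^{d+1}$.
>
> **Output:** The set of points selected in this call and in its recursive calls.
>
> 1. Split $P$ into cells according to the vector $\big(\lfloor\log_2\operatorname{dist}(x,V_i)\rfloor\big)_{i\in[k]}$.
> 2. In each cell $Q$, select a point $c$ of largest weight.
> 3. For each cell $Q$ whose point $c$ lies in none of $V_1,\dots,V_k$, and for each $i\in[k]$, call $\mathrm{Cover}(Q;V_1,\dots,V_i+\mathbb Rc,\dots,V_k)$.

**Lemma 6.1.** Let $h(x)=\min_i\|A_ix\|$, where each $A_i$ vanishes on $V_i$, and let $\ell=\sum_i\operatorname{codim}V_i$. For every $p\in P$, the output of $\mathrm{Cover}(P;V_1,\dots,V_k)$ contains a point $c^*$ with
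$$w(p)\le w(c^*)\qquad\text{and}\qquad h(p)\le5^{\ell}\,h(c^*).$$

*Proof.* We use induction on $\ell$. Let $Q$ be the cell of $p$ and let $c$ be its selected point, so $w(p)\le w(c)$.

Suppose that $c$ lies in some $V_i$, as it must when $\ell=0$. Then $p$ lies in $V_i$ too, so $h(p)=0$ and we take $c^*=c$.

Otherwise choose $i$ with $h(c)=\|A_ic\|$, and let $v\ne0$ be the component of $c$ orthogonal to $V_i$. The matrix
$$A_i'=A_i-\frac{(A_ic)\,v^T}{\|v\|^2}$$
vanishes on $V_i+\mathbb Rc$. Let $h'$ be $h$ with $A_i'$ in place of $A_i$. Every $x\in Q$ satisfies
$$|v^Tx|\le\|v\|\operatorname{dist}(x,V_i)\le2\|v\|\operatorname{dist}(c,V_i)=2\|v\|^2.$$
Thus $\|A_ix-A_i'x\|\le2h(c)$, and so $|h-h'|\le2h(c)$ on $Q$.

By induction, the $i$th recursive call on $Q$ outputs a point $c'\in Q$ with $w(p)\le w(c')$ and $h'(p)\le5^{\ell-1}h'(c')$. Therefore
$$h(p)\le2h(c)+5^{\ell-1}\big(h(c')+2h(c)\big)\le5^{\ell}\max\{h(c),h(c')\},$$
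and one of $c,c'$ serves as $c^*$. ∎

**Corollary 6.2.** The call $\mathrm{Cover}(P;\{0\},\dots,\{0\})$ takes $O(|P|\log M)$ time. It returns an $\ell_\infty$-coreset of $(P,w)$ with factor $\Lambda=25^{k(d+1)}$ and size $O(\log^{kd+2}M)$.

*Proof.* The factor follows from Lemma 6.1 with $h=\sqrt f$.

**Number of cells.** Grid points have norm at most $r=(d+1)M$, and each $V_i$ that occurs has a basis of grid points. For a grid point $x\notin V_i$, the number $\operatorname{dist}^2(x,V_i)$ is the Gram determinant of this basis together with $x$, divided by the Gram determinant of the basis. The numerator is a positive integer, and the denominator is at most $r^{2d}$. So every non-zero distance lies in $[r^{-d},r]$, and each coordinate in Line 1 takes at most $B=O(\log M)$ values.

In the first call, all $k$ coordinates are equal. In every later call, all but one are constant on the input. Hence each call has at most $B$ cells.

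**Size.** A call at depth $j$ has $\sum_i\dim V_i=j$. It recurses only if every $V_i$ is a proper subspace, which forces $j\le kd$. The number of selected points is thus at most
$$B\sum_{j=0}^{kd+1}(kB)^j=O(\log^{kd+2}M).$$

**Running time.** A point takes part in at most $k^j$ calls at depth $j$, and so in $O(1)$ calls overall. Each of them spends $O(\log M)$ time on it. ∎

# 7 Coresets for Streaming Data

Let $\mathrm{Reduce}(P',\varepsilon,\delta)$ be a procedure that returns an $\varepsilon$-summary of $P'$ with probability at least $1-\delta$, using fresh randomness in each call.

> **Algorithm 2:** $\mathrm{Stream}(\varepsilon,\delta)$
>
> Keep slots $W_1,W_2,\dots$, initially empty. When the $n$th point arrives:
>
> 1. Let $W$ be this point with weight $1$. Set $j:=1$ and $\delta_n:=\delta/(2n^3)$.
> 2. While $W_j$ is not empty: set $W:=\mathrm{Reduce}(W\cup W_j,\ \varepsilon/(8j^2),\ \delta_n)$, empty $W_j$, and increase $j$ by one.
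> 3. Set $W_j:=W$ and output $C_n':=\mathrm{Reduce}(\bigcup_iW_i,\ \varepsilon/4,\ \delta_n)$.

**Lemma 7.1.** With probability at least $1-\delta$, simultaneously for all $n$, the set $C_n'$ is an $(\varepsilon/2)$-summary of the first $n$ points.

*Proof.* The slots form a binary counter. A non-empty $W_j$ represents a block of $2^{j-1}$ points, and these blocks partition the points read so far. Step $n$ makes at most $n$ calls, so all calls succeed except with probability $\sum_nn\delta_n<\delta$.

By Definition 3.1, a union of $\gamma$-summaries is a $\gamma$-summary of the union. Also, a $\gamma'$-summary of a $\gamma$-summary is a $(\gamma+\gamma')$-summary. Each slot therefore has error at most $\sum_j\varepsilon/(8j^2)<\varepsilon/4$, and Line 3 adds $\varepsilon/4$. ∎

# 8 Wrapping All Together

Throughout this section, $g=kd+4$ and $\varepsilon,\delta\in(0,1)$.

## 8.1 Off-line construction

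Define $\mathrm{Reduce}$ as follows. Repeatedly run $\mathrm{Cover}$ with zero subspaces and remove its output, until no point remains. Assign sensitivities as in Lemma 5.2, and sample as in Lemma 4.2.

**Lemma 8.1.** On a weighted set of $N$ points of $G$, $\mathrm{Reduce}(P',\varepsilon,\delta)$ takes $O(N^2\log M)$ time and $O(N)$ space, and returns
$$O\big(\varepsilon^{-2}\log(1/\delta)\log^gM\big)$$
points. With probability at least $1-\delta$ they form an $\varepsilon$-summary of $P'$. Running it with $\varepsilon/2$ gives an $\varepsilon$-coreset within the same bounds.

*Proof.* There are at most $N$ rounds, each taking $O(N\log M)$ time with constant recursion depth. By Corollary 6.2, Lemma 5.2 and (1), the total sensitivity is $t=O(\log^{kd+3}M)$. Hence $\log(Nt/\delta)=O(\log M\cdot\log(1/\delta))$. Now apply Lemma 4.2, and then Lemma 3.2. ∎

## 8.2 The main theorem

**Theorem 8.2.** Run Algorithm 2 on a stream of points from $\{-M,\dots,M\}^d$, and put
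$$b=\varepsilon^{-2}\log^5n\,\log(n/\delta)\log^gM.$$
With probability at least $1-\delta$, the following hold for every $n\ge1$.

(i) *(Correctness)* $C_n'$ is a weighted subset of the first $n$ points, of total weight $n$. It approximates $\phi_\xi$ up to a factor $1\pm\varepsilon$ for every $k$-GMM and every $\xi\ge0$. It approximates $L$ up to the same factor for every $k$-GMM whose eigenvalues are at least $1/(2\pi)$.

(ii) *(Size)* $C_n'$ has $O\big(\varepsilon^{-2}\log(n/\delta)\log^gM\big)$ points.

(iii) *(Memory)* The algorithm stores $O(b)$ points.

(iv) *(Update time)* Step $n$ takes $O(b^2\log M)$ time.

(v) *(Overall time)* The first $n$ steps take $O(nb^2\log M)$ time.

*Proof.* Claim (i) follows from Lemmas 7.1 and 3.2, and claim (ii) from Lemma 8.1.

Only slots with $j=O(\log n)$ are in use. By Lemma 8.1, each of them, as well as $W$, has $O(\varepsilon^{-2}\log^4n\,\log(n/\delta)\log^gM)$ points. This gives (iii). The inputs to $\mathrm{Reduce}$ in step $n$ have total size $O(b)$, which gives (iv) and (v). ∎

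Since $\log(n/\delta)\le\log n\cdot\log(1/\delta)$ and $e^\xi/(2\pi)\ge1/(2\pi)$, this contains the theorem recalled in Section 1.1.

## 8.3 Maximum cost

For completeness, we also recover the results of [FKW19] on the maximum cost over the points.

**Corollary 8.3.** In each of the following cases, every GMM cost $F$ satisfies $\max_PF\le\Lambda\max_SF$.

(i) $P\subseteq G$, the set $S$ is given by Corollary 6.2 with unit weights, and $\Lambda=25^{k(d+1)}$.

(ii) $\Lambda=16/9$, and $S\subseteq P\subset\mathbb R^d$ are finite non-empty sets with the following property. After padding the points with zeros, every union $H$ of $k$ affine subspaces of $\mathbb R^{2d+1}$ satisfies $\max_P\operatorname{dist}(\cdot,H)\le\frac43\max_S\operatorname{dist}(\cdot,H)$.

*Proof.* We first show that any $k$ or fewer functions $q_i$, of the form in Section 2, satisfy
$$\max_P\min_iq_i\le\Lambda\max_S\min_iq_i.\tag{4}$$
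In case (i), this is Corollary 6.2. In case (ii), we use the embedding idea of [FKW19]. After a common scaling, $q_i(x)=\|B_i(x-\mu_i)\|^2$ with $\|B_i\|\le1$. The matrix $U_i=[\,B_i\mid(I-B_iB_i^T)^{1/2}\,]$ has orthonormal rows. So $q_i(x)$ is the squared distance from $(x,0)$ to the affine subspace $(\mu_i,0)+\ker U_i$ of $\mathbb R^{2d}\subset\mathbb R^{2d+1}$, and (4) follows.

Now fix $F$ and $p\in P$. Apply (4) to the functions $q_i/q_i(p)$ for which $q_i(p)>0$. This gives $c\in S$ with $q_i(p)\le\Lambda q_i(c)$ for all $i$; if there are no such functions, any $c\in S$ will do. Since $\beta_i\ge0$ and $\Lambda\ge1$, identity (3) yields $F(p)\le\Lambda F(c)$. ∎

# 9 Conclusion and Open Problems

The theorem of [FKW19] follows from the identity of Lemma 3.2 and the induction of Lemma 6.1, together with standard sampling and merging arguments.

**Limitations.** As in [FKW19], the input lies on a grid and the coreset size is exponential in $d$ and $k$. We did not optimize the exponent $kd+4$ or the constants.

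**Open problems.** The best possible exponent of $\log M$ remains to be determined. The question in [FKW19] about $\xi<0$ is not addressed here: in that case the shifts $\beta_i$ can be negative, so (3) is no longer an average of hard costs.
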